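\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ot}{\widetilde O}
\newcommand{\br}[1]{\langle#1\rangle}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{Optimal Assignments Approximate the Graph Edit Distance within $n^{o(1)}$ on $K_{2,t}$-Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph edit distance is often estimated by an optimal assignment under a tree metric, whose cost is an $\ell_1$ distance. We ask for which graphs an estimate of this kind can have a multiplicative guarantee. For labelled trees, outerplanar graphs and, more generally, $K_{2,t}$-minor-free graphs of arbitrary degree, we embed the unit-cost edit distance in $\ell_1$ with distortion $\exp(O(\sqrt{\log n\log\log n}))$. An edit path within this factor of the optimum is found in deterministic polynomial time. Both results extend to all graphs of bounded treewidth with an additional factor linear in the local edge connectivity. Among minor-closed classes that are closed under gluing at a vertex, nothing else is possible: either some $K_{2,t}$ is excluded, or polynomial distortion is necessary.
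\end{abstract}

\section{Introduction}
Searching and classifying collections of graphs requires a distance that is both meaningful and cheap. The graph edit distance is the usual choice for the first purpose, but it is $\mathsf{NP}$-hard even for two trees~\cite{GRW}. In practice it is replaced by an assignment between the vertices~\cite{RB}. Kriege, Giscard, Bause and Wilson~\cite{KGBW} showed that this assignment takes linear time when its costs form a tree metric, and that its value is then an $\ell_1$ distance. They proposed to exploit this for nearest neighbour search, and lower bounds of this form were later used for indexing~\cite{BSK}. These methods come without an approximation ratio. The obstacle could lie in the particular trees that were tried or in the geometry of the edit distance itself.

We recall what is known. Additive approximations exist for forests, with error $\varepsilon n$~\cite{RW}, and for graphs of bounded VC dimension, with error $\varepsilon n^2$~\cite{DGNN}. They say little about close pairs, which are the ones that matter for search. Disjoint unions of cliques embed in $\ell_1$ with distortion two~\cite{LWTW}. Locally consistent parsing gives polylogarithmic distortion for strings with block moves~\cite{CM} and for ordered trees with subtree moves~\cite{GK}, where the parsing follows the given order. Limmer and Kriege~\cite{LK} recently named approximation algorithms for the graph edit distance as an open direction. We are not aware of an earlier $n^{o(1)}$ bound on the ratio or the distortion for the class of all trees.

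\subsubsection*{Our contribution}
Let $d$ be the unit-cost edit distance of labelled graphs. Let $\lambda(G)$ be the largest number of edge-disjoint paths between two vertices of $G$. Throughout, $D$ stands for a factor $\exp(O(\sqrt{\log n\log\log n}))$.

\begin{theorem}\label{thm:main}
Fix $w$. There is a map $\phi$ from the graphs with at most $n$ vertices and treewidth at most $w$ to $\ell_1$ such that
\[
\norm{\phi(G)-\phi(H)}_1\le d(G,H)\le\lambda D\,\norm{\phi(G)-\phi(H)}_1,
\]
where $\lambda=\max\{1,\lambda(G),\lambda(H)\}$. An edit path of cost at most $\lambda D\cdot d(G,H)$ can be computed in deterministic polynomial time.
\end{theorem}

There is no assumption on the degrees. Forests have $\lambda=1$, and we show that $K_{2,t}$-minor-free graphs have $\lambda=O(\log n)$. Call a minor-closed class \emph{addable} if it is closed under disjoint unions and under gluing two graphs at one vertex. Forests, outerplanar, series-parallel and planar graphs are examples, as is every class whose excluded minors are $2$-connected.

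\begin{theorem}\label{thm:dich}
Consider the graphs with at most $n$ vertices in an addable minor-closed class. If the class excludes some $K_{2,t}$, their edit distance embeds in $\ell_1$ with distortion $D$ and can be approximated within $D$ in polynomial time. Otherwise every embedding in $\ell_1$ has distortion $\Omega(n^{0.06})$.
\end{theorem}

The main work is a locally consistent parsing for unordered graphs of bounded treewidth (Section~\ref{sec:pin}). It determines how a graph falls into pieces, but not how the pieces are distributed among vertices of high degree. One optimal assignment recovers this information (Section~\ref{sec:ged}). Section~\ref{sec:dich} derives the dichotomy.

\section{Fundamentals}
We fix notation, define two distances and collect the tools that we take from the literature.

\subsection{Graph theory}
Graphs are simple, with vertex and edge labels from an alphabet of size $n^{O(1)}$. For a vertex set $X$, let $N(X)$ be the set of its neighbours outside $X$, let $N[X]=X\cup N(X)$ and let $\kappa(X)=|N(X)|$. The function $\kappa$ is submodular, and $N(Y)\subseteq N(X)$ for every component $Y$ of $X$. We fix $w\ge1$ and put $K=2w+2$. Hidden constants depend on $w$ only, and $\Ot$ also hides powers of $\log n$.

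\subsection{Edit distance and pinning distance}
Pad $G$ and $H$ to a common order by isolated vertices with a dummy label $\bot$. Then $d(G,H)$ is the minimum, over all bijections, of the number of vertices that change their label plus the number of vertex pairs that change their adjacency or label.

We also consider graphs in which some vertices are \emph{terminals} and the others are \emph{free}. Terminals have no labels, except that one of them may carry a mark. To \emph{pin} a vertex is to make it an unmarked terminal. Connected sets always consist of free vertices. For a set $X$ of free vertices, $\br X$ is the graph on $N[X]$ with terminals $N(X)$ and all edges that have an endpoint in $X$. Its isomorphism class is the \emph{type} of $X$. Pinning a vertex outside $X$ changes neither this type nor $\kappa(X)$.

The components of the free part of $G$ are its \emph{pieces}, and $[G]$ is the formal sum of their types. The \emph{pinning distance} of $G$ and $H$ is the least total number of vertices to be pinned in $G$ and $H$ to make these sums equal. It satisfies the triangle inequality, since pins can be transported along isomorphisms of pieces. The next argument is the involution principle~\cite{GM}.

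\begin{lemma}\label{lem:cancel}
Adding a disjoint copy of a graph $F$ to both $G$ and $H$ changes neither of the two distances.
\end{lemma}
\begin{proof}
Clearly they do not increase. Let $\psi$ be the vertex map of an optimal solution for $G+F$ and $H+F$. Starting from a vertex of $G$, apply $\psi$ until we arrive in $H$ or at a pinned vertex. These trajectories are disjoint.

For $d$ they define a bijection from $G$ to $H$. The endpoints of an edge travel together while the edge is preserved. Hence every change made by this bijection can be charged to its own change made by $\psi$, following inserted edges backwards.

For the pinning distance, pin the vertices of $G$ whose trajectory ends at a pinned vertex, and do the same backwards for $H$. Every remaining piece travels as a whole and keeps its type.
\end{proof}

Both distances therefore depend only on formal differences and are subadditive in them. We write $\norm{[G]-[H]}$ for the pinning distance.

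\subsection{Separators and tree metrics}
The first lemma is the usual protrusion decomposition, cf.~\cite{Meta}.

\begin{lemma}\label{lem:sep}
Let $Y$ be a set of free vertices in a graph of treewidth at most $w$, and let $r>0$. After removing $O(\kappa(Y)+|Y|/r)$ vertices from $Y$, every component has at most $r$ vertices and at most $K$ neighbours.
\end{lemma}
\begin{proof}
Root a tree decomposition of $\br Y$. Select a bag for each terminal and, working upwards, $O(|Y|/r)$ bags whose removal leaves components of size at most $r$. Close the selection under lowest common ancestors and remove the vertices of the selected bags. Each remaining part of the tree is adjacent to at most two selected bags.
\end{proof}

\begin{lemma}[\cite{Marx,CLL}]\label{lem:imp}
Let $v\in Z$. Among the connected subsets of $Z$ that contain $v$ and have at most $K$ neighbours, at most $4^K$ are maximal under inclusion.
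\end{lemma}

This is the bound on important separators between $v$ and a new vertex adjacent to $N(Z)$. Finally, the cost of an optimal assignment between multisets of equal size under a tree metric is an $\ell_1$ distance~\cite{KGBW}. The coordinate of a tree edge is its weight times the number of objects below it.

\section{Embedding the pinning distance}\label{sec:pin}
In this section all pieces, including their terminals, have at most $n$ vertices and treewidth at most $w$.

\begin{theorem}\label{thm:pin}
There is an additive map $\Phi$ to integer vectors such that $\norm x/D\le\norm{\Phi x}_1\le D\norm x$ for all integer combinations $x$ of pieces with at most $K+1$ terminals.
\end{theorem}

We obtain $\Phi$ by cutting at a sequence of scales. A single scale is handled as follows.

\begin{proposition}\label{prop:scale}
For every $\ell\in[1,n]$ there is a rule for pinning vertices in each type of piece such that the induced additive map $\Pi$ has these properties.
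\begin{enumerate}
\item[(a)] Every resulting piece has $\Ot(\ell)$ free vertices and $\Ot(1)$ terminals.
\item[(b)] In a piece $X$ it pins $\Ot(1+\kappa(X)+|X|/\ell)$ vertices. It pins none if $\kappa(X)\le K$ and $|X|<s_0$, where $s_0=\Theta(\ell)$.
\item[(c)] $\norm{\Pi x}=\Ot(\norm x)$ for all $x$.
\end{enumerate}
\end{proposition}

The difficulty lies in (c). In a symmetric region, such as a long ladder or fan, there is no canonical place to cut. We cut canonically wherever this is possible and show that all other regions are exactly periodic.

\subsection{Structural results}
Put $\gamma=2K^2(K!+1)$ and, for $-1\le k\le K$,
\[
s_k=\gamma^{k-K}\ell,\qquad t_k=(4^K+1)\gamma^{K-k}\ell .
\]
Let $\varepsilon>0$ be sufficiently small in terms of $K$. A set is \emph{small} if it is connected and has at most $K$ neighbours and at most $t_0$ vertices. The \emph{mass} $\mu(U)$ of a vertex set $U$ is the minimum of $1+|F|+|Y|/\ell$ over all disjoint sets $Y,F$ such that $Y$ is free, $N(Y)\subseteq F$ and $U\subseteq Y\cup F$. Mass is monotone and subadditive, and $|U|\le\ell\mu(U)$.

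For the analysis, fix a smallest set $Q$ of free vertices whose removal from the free part leaves components with at most $\varepsilon\ell$ vertices and at most $K$ neighbours. We call these components \emph{grains}.

\begin{lemma}\label{lem:mass}
For every $U$ we have $|Q\cap U|=O(\mu(U))$, and the union of all small sets meeting $U$ has mass $O(\mu(U))$.
\end{lemma}
\begin{proof}
Let $Y,F$ attain $\mu(U)$. Let $Y'$ be the union of $Y$ and the grains meeting $F$, with $F$ removed. Then $N(Y')$ has at most $(K+1)|F|$ vertices, each of which is a terminal or lies in $F\cup(Q\setminus Y)$. Apply Lemma~\ref{lem:sep} to $Y'$ with $r=\varepsilon\ell$. In $Q$ we may replace $Q\cap Y$ by the resulting $O(\mu(U))$ vertices and the free vertices of $F$. Minimality gives the first claim.

A small set meeting $U$ lies in $Y$ or meets $F$, so for the second claim we may assume $U=\{v\}$. The \emph{star} of $u\in Q$ consists of $u$ and the adjacent grains. If $u$ lies in a small set $X$, each of these grains lies in $X$ or meets $N(X)$. The star and its neighbours then have mass $O(1)$ and contain $O(1)$ vertices of $Q$, which we call the successors of $u$.

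Now let $X\ni v$ be small and not contained in a grain. Then $X\cap Q$ has $O(1)$ elements, is connected under the successor relation, and contains $v$ or a neighbour of the grain of $v$. So only $O(1)$ vertices of $Q$ occur in such sets $X$, and their stars cover all these sets.
\end{proof}

For $k=0,\dots,K$ in turn, a \emph{window of order $k$} is a connected set $X$ with $\kappa(X)\le k$ and $s_k\le|X|\le t_k$ that is disjoint from all windows of lower order. Every connected subset $Y$ of the union of the windows of order $k$ satisfies
\begin{equation}\label{eq:tight}
s_{k-1}\le|Y|\le t_{k-1}\quad\Longrightarrow\quad\kappa(Y)\ge k,
\end{equation}
as it would otherwise be a window of order $k-1$. In particular, windows of order $k$ have exactly $k$ neighbours. Two of them are \emph{adjacent} if their intersection has a component of size at least $s_{k-1}$. Distances between windows refer to this relation. Windows with the same intersection with $Q$ form a \emph{class}. This intersection is non-empty, since $s_0>\varepsilon\ell$.

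\begin{lemma}\label{lem:win}
\begin{enumerate}
\item[(a)] The union of a connected family of windows has at most $K$ neighbours. The windows within distance $r\ge1$ of the family add a set of mass $O(r)$ to it.
\item[(b)] The windows meeting $U$ belong to $O(\mu(U))$ classes.
\item[(c)] Two windows of one class differ in at most $2K\varepsilon\ell$ vertices. The intersection of at most $K!+1$ windows of one class of order $k$ has a component of size at least $s_{k-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $k$ be the order, and add the windows in a connected sequence. When $X$ is added to the current union $Z$, we have $\kappa(Z\cap X)\ge k$ by~\eqref{eq:tight}. Submodularity gives $\kappa(Z\cup X)\le\kappa(Z)$. A window adjacent to the family lies in its union or contains one of the at most $K$ neighbours of the union. By Lemma~\ref{lem:mass}, each step in distance adds mass $O(1)$.

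(b) By Lemma~\ref{lem:mass}, these windows contain $O(\mu(U))$ vertices of $Q$ altogether, and the windows through one vertex contain $O(1)$.

(c) Take $r\le K!+1$ windows of a class. A grain containing no neighbour of any of them lies in all or in none, according to whether it is adjacent to their common intersection with $Q$. At most $rK$ grains are exceptional. Removing them from one of the windows leaves at least $s_k/2$ vertices in at most $rK^2$ components.
\end{proof}

\subsection{Periodic regions}
In this subsection hidden constants do not depend on $\varepsilon$. A \emph{periodic graph} $\Gamma$ of \emph{period} $a$ has at most $K$ terminals, none isolated, and a connected free part divided into \emph{layers} $A_j$, $j\in\mathbb Z$, of size $a$, such that
\begin{enumerate}
\item[(i)] an automorphism $\tau$ fixes every terminal and maps each $A_j$ to $A_{j+1}$;
\item[(ii)] every edge between layers joins some $L_j=\tau^jL_0$ to $A_{j+1}$, where $L_0\subseteq A_0$ and $|L_0|\le K$;
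\item[(iii)] $A_j$ lies in one component of $A_{j-1}\cup A_j\cup A_{j+1}$.
\end{enumerate}
Let $\Gamma[m]$ be the type of $(A_1\cup\dots\cup A_m)\setminus L_m$. It has at most $3K$ terminals. By (iii), every set $Z$ of free vertices of $\Gamma$ has the following property.
\begin{enumerate}
\item[$(*)$] If $N(Z)$ avoids $A_{j-1}\cup A_j\cup A_{j+1}$, then $A_j$ is contained in $Z$ or disjoint from it. Consecutive such layers behave alike.
\end{enumerate}
The type $\theta$ of a window is \emph{periodic} if it occurs in a periodic graph of period at most $4K^2\varepsilon\ell$. We fix one such graph $\Gamma_\theta$ for each periodic type.

A word that overlaps itself at a small shift is periodic. The analogue for windows reads as follows.

\begin{lemma}\label{lem:per}
If a class contains more than $K!$ windows of the same type, then this type is periodic.
\end{lemma}
\begin{proof}
Take $K!+1$ such windows, of order $k$. Let $Z$ be their union and $Y$ the component from Lemma~\ref{lem:win}(c). Since $|Z|\le2t_k$, every connected set between $Y$ and $Z$ has at least $k$ neighbours. Menger's theorem gives $k$ disjoint paths from $N(Y)$ to $N(Z)$. Each of our windows $X$ has exactly one neighbour on each path. The path runs in $X$ before this vertex and outside $N[X]$ after it.

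By the pigeonhole principle there are windows $X\ne X'$ and an isomorphism $\psi:\br X\to\br{X'}$ that keeps each $x\in N(X)$ on its path. There are three cases: $x$ is \emph{fixed}; or it is a \emph{rear} vertex, with $\psi x\in X$ and $x\notin N[X']$; or it is a \emph{front} vertex, with $x\in X'$ and $\psi x\notin N[X]$.

The orbits of the partial injection $\psi$ are cycles and paths. A rear vertex is the first of its orbit and a front vertex is the last but one. Thus $X$ meets each path orbit in a non-empty interval, and each cycle is a fixed neighbour or lies in $X\cap X'$. A vertex adjacent to a cycle in $X\cap X'$ lies on a cycle as well, because $\psi^{-1}$ can be applied to the edge indefinitely. As $X$ is connected and $X\not\subseteq X'$, no cycle lies in $X$.

Extend each path orbit to a two-way infinite sequence, and let $\tau$ be the shift. Keep the fixed neighbours as terminals, and take all translates of the edges of $\br X$. This defines $\Gamma$. No new edge arises at a vertex of $X$. Indeed, $\psi$ matches the edges at consecutive vertices of an interval. It also matches the edges of $\br X$ at a rear or front vertex with edges at the nearest vertex of the interval of its orbit. So $X$ has the same type in $\Gamma$. Consecutive translates of $X$ intersect, so the free part is connected.

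Let $A_0=X\setminus X'$, the set of first vertices of the intervals, and $A_j=\tau^jA_0$. The only neighbours of $X$ in negative layers are the rear vertices, which lie in $A_{-1}$. This gives (i) and (ii) with period at most $2K\varepsilon\ell$.

For (iii), partition $L_0$ by connectivity through the layers $1,\dots,r$. The partition for $r+1$ coarsens the one for $r$ and is determined by it, so the sequence is constant from $r=K$ on. The same holds in the other direction. Every excursion of a path from an interval of layers can therefore be rerouted within $K$ layers of that interval. Merging $K+1$ consecutive layers into one gives (iii).
\end{proof}

Overlapping windows of a periodic type may be identified with parts of $\Gamma_\theta$ in incompatible ways. We show that they nevertheless form a single stretch of $\Gamma_\theta$.

\begin{lemma}\label{lem:rigid}
Let $\rho$ be a connected family of windows of a periodic type $\theta$. Then $\bigcup\rho$ contains a set $I$ of some type $\Gamma_\theta[m]$ such that the windows of $\rho$ not contained in $I$ have a union of mass $O(1)$.
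\end{lemma}
\begin{proof}
Let $k$ be the order of the windows, and let $\Gamma=\Gamma_\theta$ have period $a$ and $f$ terminals. By the choice of $\varepsilon$, terms $O(a)$ are negligible against $s_{k-1}$.

\emph{Step 1: cuts in $\Gamma$.} A \emph{half} is a set of free vertices that contains all sufficiently low layers and avoids all sufficiently high ones. Let $p\le K$ be the least number of free neighbours of a half, and call a half \emph{tight} if it attains $p$. By submodularity, tight halves are closed under union and intersection. The free neighbours of a tight half lie in $O(1)$ consecutive layers. Otherwise three consecutive layers without neighbours would have neighbours on both sides. By $(*)$, adding everything below the middle one or removing everything above it would reduce their number.

A \emph{tube} is a finite connected set $Y$ with $\kappa(Y)\le k$ and $|Y|>3Ka$. It contains a layer $A_j$ as in $(*)$, so all terminals are adjacent to it. The sets $Y\cup A_{\le j}$ and $A_{<j}\setminus N[Y]$ are halves. Their free neighbours belong to $N(Y)$ and lie above and below $A_j$, respectively. Hence $\kappa(Y)\ge2p+f$.

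Conversely, if $P\subseteq P'$ are tight halves, the components of $P'\setminus N[P]$ have at most $2p+f$ neighbours. A set of type $\theta$ is a tube and contains $s_k/((K+1)a)-O(1)$ consecutive layers. It therefore contains such a component of size at least $s_{k-1}$, and~\eqref{eq:tight} gives $k=2p+f$.

Thus both halves associated with a tube are tight. Its neighbours are the terminals and two \emph{ends}, each consisting of $p$ vertices within $O(1)$ consecutive layers. Up to $O(1)$ layers, the tube is the union of the layers between its ends. The sets $P'\setminus N[P]$ provide tubes with ends in any prescribed places, again up to $O(1)$ layers.

\emph{Step 2: positions.} Let $P(x)$ be the smallest tight half containing $x$. Fix a half $P_0$ and put
\[
\pos(x)=|P(x)\setminus P_0|-|P_0\setminus P(x)|.
\]
Then $\pos(\tau x)=\pos(x)+a$, and $\pos=ja+O(a)$ on $A_j$ for a suitable $P_0$. Each set $\{\pos\le z\}$ is the union of the sets $P(x)$ of its elements, and so is a tight half. Exchanging high and low gives a second position function, which belongs to the opposite \emph{direction}.

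On a tube $Y$ longer than a suitable constant number of layers, these notions are determined by $\br Y$. The terminals of $\Gamma$ are the neighbours of $Y$ that are adjacent to every tube inside $Y$. Two other neighbours belong to the same end exactly if a tube of size $O(a)$ inside $Y$ is adjacent to both. The smallest tube in $Y$ that contains $x$ and is adjacent to an end gives the number of layers between them up to $O(1)$.

Now declare one end to be the lower one, and let $x$ be a sufficiently large constant number of layers away from both ends. Consider the subsets of $Y$ that contain $x$ and every vertex of $Y$ adjacent to the lower end, contain no vertex adjacent to the upper end, and have at most $p$ neighbours in $Y$. Each becomes a tight half when the lower end and the half below it are added. Hence $P(x)\cap Y$ is the smallest of them, and its size is $\pos(x)$ up to an additive constant.

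\emph{Step 3: comparing windows.} Choose constants $1\ll q\ll c_1\ll c_2\ll c_3\ll c_4$. Identify each $X\in\rho$ separately with a subset of $\Gamma$. Suppose that $x$ is at least $c_4/2$ layers away from the ends in both $X$ and $X'$. Let $Y\subseteq X$ be a tube extending about $c_3$ layers to either side of $x$. The set $Y\cap X'$ has at most $2K$ neighbours and $O(c_3a)$ vertices. By $(*)$, $N[Y]$ meets only $O(c_3)$ layers of $X'$. So $Y$ contains no vertex that plays a terminal of $\Gamma$ for $X'$, and the component of $x$ in $Y\cap X'$ does not reach an end of $X'$. It follows that $Y\subseteq X'$.

By Step 2 applied to $Y$, the same vertices play the terminals for both windows. Moreover, each direction of $X$ corresponds to one of $X'$, and the two position functions differ by a constant within $c_3/2$ layers of $x$.

\emph{Step 4: a global order.} For $X\in\rho$ and either direction, a \emph{slice} is a non-empty level set of the position function with $c_4a\le|P(x)\cap X|\le|X|-c_4a$, together with the direction. By Step 3, intersecting slices with corresponding directions are equal, and we identify them. Also by Step 3, the next and the previous level set of a slice do not depend on the window. The slices therefore form disjoint paths and cycles. Adjacent windows share at least $s_{k-1}$ vertices and hence share slices. So one path or cycle contains, for every $X\in\rho$, all slices of one direction. List it as $\Sigma_1,\Sigma_2,\dots$, opening a cycle anywhere. Adding up increments extends the position function along this list.

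These slices are disjoint. Otherwise choose intersecting $\Sigma_i$ and $\Sigma_j$ with $j-i>0$ minimal. Their directions are opposite. If their positions differ by less than $c_2a$, they are distinct level sets in one window, which is impossible. If not, take a vertex about $c_1$ layers ahead of $\Sigma_i$. It is about $c_1$ layers behind $\Sigma_j$. It thus lies in $\Sigma_{i'}\cap\Sigma_{j'}$ for some $i<i'<j'<j$, contrary to minimality.

\emph{Step 5: compatible isomorphisms.} Collect the slices into groups $B_1,B_2,\dots$ of $qa$ consecutive positions. Ignore $O(1)$ groups at the two ends of the list. An edge leaving a group goes to a consecutive group or to a terminal of $\Gamma$. Any $K!+3$ consecutive groups lie in one window, where $\tau^{\pm q}$ shifts them. So all sequences of $K!+2$ consecutive groups are isomorphic, with the terminals fixed. They are also isomorphic to the corresponding sequences in a partition of $\Gamma$ into translates of one group.

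Let $E_j\subseteq B_j$ be the set of the $p$ vertices with a neighbour in $B_{j-1}$. The \emph{$r$-profile} of an ordering $e$ of $E_j$ is the isomorphism class of the graph on $B_j\cup\dots\cup B_{j+r}$ and the terminals, with the groups, each terminal and $e$ distinguished. For $r\le K!$, the set of $r$-profiles does not depend on $j$. Its size is non-decreasing in $r$ and at most $K!$. As in the Morse--Hedlund theorem~\cite{MH}, there is thus an $r<K!$ such that the $r$-profile determines the $(r+1)$-profile.

Fix an ordering $e^*$ for one group of $\Gamma$. All its translates have the same $r$-profile. If an ordering $e_j$ of $E_j$ has this profile, an isomorphism of $r+2$ groups maps $e^*$ to $e_j$. Let $e_{j+1}$ be the image of the next translate of $e^*$. It has the same $r$-profile, so we can continue. Consecutive isomorphisms agree on $E_{j+1}$, where all edges from $B_j$ to $B_{j+1}$ end. Their restrictions to single groups therefore combine to one isomorphism.

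We obtain a set $I$ of type $\Gamma[m]$ that contains all but $O(a)$ vertices of the listed slices. It meets every window of $\rho$. A window not contained in $I$ thus meets $N(I)$, and Lemma~\ref{lem:mass} completes the proof.
\end{proof}

\subsection{Constructing the cuts}
We first thin out the windows by a colour reduction in the manner of~\cite{Lin} and the ruling set procedure of~\cite{AGLP}. Encode types as integers with $n^{O(1)}$ bits. For a window, take the least prime that divides no non-zero difference between its code and the code of an adjacent window. Its \emph{name} consists of this prime and its code modulo the prime. A piece has $n^{O(1)}$ windows, so names have $R=O(\log n)$ bits. Adjacent windows with equal names have equal types.

For $i=1,\dots,R$, discard all remaining windows whose $i$th bit is one and which are adjacent to a remaining window whose $i$th bit is zero. Every window is within distance $R$ of a \emph{survivor}, and adjacent survivors have the same type. Whether a window survives depends only on the windows within distance $R+1$.

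A \emph{run} is a connected component of survivors of periodic type. A \emph{centre} is a run or a single survivor of non-periodic type. By Lemmas~\ref{lem:win}(c) and~\ref{lem:per}, each class meets at most $K!$ centres. The \emph{cell} $Z_\rho$ of a centre $\rho$ is the union of all windows within distance $R$ of $\rho$. It is connected and has at most $K$ neighbours, and $Z_\rho\setminus\bigcup\rho$ has mass $\Ot(1)$.

Let $W$ be the set of free vertices in no window, and hence in no cell. A \emph{block} is a set that is maximal among the connected subsets of $W$ with at most $K$ neighbours and at most $t_K$ vertices. Since a block is not a window, it has fewer than $\ell$ vertices. Any $4^K+1$ blocks therefore have at most $t_K$ vertices together. By Lemma~\ref{lem:imp} applied to their union, each vertex lies in at most $4^K$ blocks.

Let $S$ consist of the free neighbours of all cells and blocks, and the vertices of $W$ in no block. This set is invariant under isomorphisms. After pinning it, every piece lies in a cell or a block. The \emph{core} $J_\rho$ of a run $\rho$ is $Z_\rho$ without $S$ and without all other cells. The cores are disjoint, and each is a union of pieces.

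\begin{lemma}\label{lem:sparse}
\begin{enumerate}
\item[(a)] Every set $U$ meets $\Ot(\mu(U))$ cells and contains $\Ot(\mu(U))$ vertices of $S$.
\item[(b)] For a run $\rho$, the cell $Z_\rho$ meets $\Ot(1)$ cells, and $Z_\rho\setminus J_\rho$ has mass $\Ot(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:win}, the windows within distance $R$ of those meeting $U$ belong to $O(R\mu(U))$ classes. This bounds the number of cells.

Let $Y,F$ attain $\mu(U)$. Form $F'$ by adding to $F$ the neighbours of all cells meeting $Y\cup F$. All neighbours of $(Y\cap W)\setminus F'$ lie in $F'$. By Lemma~\ref{lem:sep} with $r=\ell$, we can enlarge $F'$ to a set of size $\Ot(\mu(U))$ such that every component of $(Y\cap W)\setminus F'$ lies in a block. A block meeting $Y\cup F$ now either meets $F'$ or equals one of these components. There are at most $4^K|F'|$ blocks of the first kind, and those of the second kind have all their neighbours in $F'$. Hence $|S\cap(Y\cup F)|=O(|F'|)$.

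(b) Take $I$ from Lemma~\ref{lem:rigid}. Let $U$ be the union of $N[Z_\rho]\setminus I$ and the windows of $\rho$ not contained in $I$. It has mass $\Ot(1)$. We claim that every survivor $Y\notin\rho$ meeting $Z_\rho$ meets $U$. Otherwise $Y$ is a tube in $I$, and a vertex in its middle layer belongs to a window $X\in\rho$ that is also a tube in $I$. These two tubes share a connected set of at least $s_k/3$ vertices, where $k$ is their order. So they are adjacent and $Y\in\rho$, a contradiction.

Another cell $Z_{\rho'}$ meeting $Z_\rho$ either meets $N(Z_\rho)$ or lies in $Z_\rho$. In both cases it meets $U$, so there are $\Ot(1)$ such cells. Their parts in $Z_\rho$ are covered by the sets $Z_{\rho'}\setminus\bigcup\rho'$ and the windows meeting $U$. Finally, a vertex of $S\cap Z_\rho$ is a neighbour of one of these cells or of a small set meeting $N(Z_\rho)$. In the latter case it is adjacent to a vertex of $N(Z_\rho)$ that lies in a small set, and the neighbourhood of such a vertex has mass $O(1)$. The total mass is $\Ot(1)$.
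\end{proof}

It remains to cut the cores. Let $\rho$ be a run of type $\theta$ and let $\Gamma=\Gamma_\theta$ have period $a$. The sets $J_\rho$ and $I$ differ by a set of mass $\Ot(1)$. By $(*)$, the layers of $I$ meeting this set form $\Ot(1)$ intervals with $\Ot(\ell)$ vertices in total. So $\Ot(1)$ pins divide $J_\rho$ into $\Ot(1)$ \emph{strips} of types $\Gamma[m_i]$ and $\Ot(\ell)$ further vertices. We fix one such division for each pair consisting of $\theta$ and the type of a core. In every strip we then pin $L_u,L_{2u},\dots$, where $u=\lceil\ell/a\rceil$. Together with $S$, these pins define $\Pi$.

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
By Lemma~\ref{lem:sparse}, every cell and every block contains $\Ot(1)$ vertices of $S$, and every piece outside the cores has mass $\Ot(1)$. With the division of the cores this gives (a). The count in (b) follows from Lemma~\ref{lem:sparse}(a). A piece with $\kappa(X)\le K$ and $|X|<s_0$ has no window and is its own only block, so nothing is pinned in it.

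For (c) it suffices to show $\norm{\Pi[G]-\Pi[G']}=\Ot(1)$ when $G'$ arises from $G$ by pinning one vertex $v$. Masses in $G$ and $G'$ differ by at most one. A set that is a window in only one of the graphs contains $v$ or meets such a set of lower order. By Lemma~\ref{lem:mass}, applied once for each order, these sets have a union of mass $O(1)$. Let $U$ be the union of all windows within distance $2R+2$ of them in either graph. It has mass $\Ot(1)$.

A centre with no window inside $U$ is a centre in both graphs and has the same cell. So only $\Ot(1)$ cells differ. The set $W$ changes within a set of mass $O(1)$. By Lemma~\ref{lem:mass}, the blocks that differ lie, together with their neighbours, in a set of mass $O(1)$: if a block lies in $Y\cup F$ with $N(Y)\subseteq F$, its other neighbours are adjacent to vertices of $F$ that belong to small sets. Lemma~\ref{lem:sparse} now shows that the two sets $S$ differ in $\Ot(1)$ vertices, and that all but $\Ot(1)$ runs occur in both graphs with the same core. Call the other runs \emph{exceptional}.

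Regard $\Gamma[m]$ as the sum of its pieces. Cutting a strip of this type changes the formal sum by
\[
\delta_\theta(m)=\lfloor m/u\rfloor\,\Gamma[u]+\Gamma[m\bmod u]-\Gamma[m].
\]
Pinning $L_m$ turns $\Gamma[m+m']$ into $\Gamma[m]+\Gamma[m']$. Hence
\begin{equation}\label{eq:delta}
\begin{gathered}
\norm{\delta_\theta(m+m')-\delta_\theta(m)-\delta_\theta(m')}\le3K,\\
\norm{\delta_\theta(m)}\le Kma/\ell .
\end{gathered}
\end{equation}
The changes made in the cores of non-exceptional runs cancel. Up to an error of norm $\Ot(1)$, the exceptional runs of type $\theta$ contribute $\delta_\theta(M)$ in $G$ and $\delta_\theta(M')$ in $G'$, where $M$ and $M'$ count the layers in their strips. Up to $\Ot(\ell)$, the numbers $Ma$ and $M'a$ are the numbers of vertices covered by the windows of these runs. The two covered sets agree outside $U$. Thus $|M-M'|a=\Ot(\ell)$, and~\eqref{eq:delta} gives $\norm{\delta_\theta(M)-\delta_\theta(M')}=\Ot(1)$. Only $\Ot(1)$ types $\theta$ are involved.
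\end{proof}

\subsection{Combining the scales}
We balance the number of scales against their spacing as Ostrovsky and Rabani do for strings~\cite{OR}.

\begin{proof}[Proof of Theorem~\ref{thm:pin}]
Let $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $b=n^{1/h}$. For $1\le i\le h$, let $\Pi_i$ be the map for $\ell=n/b^i$. Let $\Pi_{h+1}=0$, which pins everything. Put $x_0=x$ and $x_i=\Pi_ix_{i-1}$. Call a piece \emph{active} at level $i\le h$ if it has more than $K$ terminals or at least $s_0$ free vertices, with $s_0$ taken at that scale. At level $h+1$ all pieces are active. The vector $\Phi x$ lists, for each $i$, the coefficients of the active pieces in $x_{i-1}$.

The map $\Pi_i$ pins $\Ot(b)$ vertices in each active piece of $x_{i-1}$ and none in the others. Therefore
\[
\norm x\le\sum_i\norm{x_{i-1}-x_i}\le\Ot(b)\,\norm{\Phi x}_1 .
\]
Conversely, $\norm{x_{i-1}}\le(\log n)^{O(h)}\norm x$. Pinning $r\ge1$ vertices in a piece of $x_{i-1}$ produces $\Ot(b+r)$ active pieces. This is clear at level $h+1$ and follows from Lemma~\ref{lem:sep}, with size bound $s_0/2$, at the other levels. The positive and negative parts of $x_{i-1}$ become equal after $\norm{x_{i-1}}$ pins, so level $i$ contributes at most $\Ot(b)\norm{x_{i-1}}$ to $\norm{\Phi x}_1$. Both $b$ and $(\log n)^{O(h)}$ are of the form $D$.
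\end{proof}

\section{Approximating the graph edit distance}\label{sec:ged}
The pinning distance alone is too weak. Two forests that each consist of two stars, with the same total number of leaves, are at pinning distance at most four however the leaves are divided. We therefore add an assignment between the vertices. All graphs are now padded to exactly $n$ vertices and have no terminals.

\subsection{Signatures of vertices}
A \emph{territory} of $u$ is a smallest connected set that contains $u$ and has at most $K$ neighbours. Let $X_u$ be a territory for which the isomorphism class of $(\br{X_u},u)$ comes first in a fixed order. For a graph $F$ with a free vertex $u$, let $F^*$ and $F^\circ$ arise by making $u$ a marked and an unmarked terminal. The \emph{signature} of $u$ in $G$ is
\[
\sigma_G(u)=[\br{X_u}^*]-[\br{X_u}^\circ].
\]

\begin{lemma}\label{lem:terr}
Suppose that $r$ pins make $[G]$ and $[H]$ equal, and let $\psi$ be the resulting bijection between the free vertices. For all but $O(r\log n)$ vertices $u$, the vertex $\psi u$ is defined and $(\br{X_u},u)\cong(\br{X_{\psi u}},\psi u)$.
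\end{lemma}
\begin{proof}
The map $\psi$ preserves the types of connected sets. So the conclusion holds if no territory of $u$ or $\psi u$ contains a pinned vertex. It remains to show that a vertex $v$ lies in territories of only $O(\log n)$ vertices.

Consider those whose territories have size in $(2^j,2^{j+1}]$. By Lemma~\ref{lem:mass} at scale $\ell=2^j$, they form a set of mass $O(1)$. By Lemma~\ref{lem:sep}, all but $O(1)$ vertices of such a set lie in a connected set with at most $2^j$ vertices and at most $K$ neighbours. None of our vertices does, so there are $O(1)$ of them for each $j$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $G$ and $H$ have the same vertices and differ in one edge or one label, then $\norm{[G]-[H]}\le4$ and $\sum_u\norm{\sigma_G(u)-\sigma_H(u)}=O(\log n)$.
\end{lemma}
\begin{proof}
Pin the at most two vertices concerned in both graphs. This proves the first claim, and by Lemma~\ref{lem:terr} only $O(\log n)$ terms of the sum are non-zero. For any $u$, pin $N(X_u)$ in $G^*$ and $G^\circ$. The pieces outside $X_u$ cancel, so $\sigma_G(u)$ is within $2K$ of $[G^*]-[G^\circ]$. The latter is within $8$ of $[H^*]-[H^\circ]$. Each term is therefore $O(1)$.
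\end{proof}

\begin{lemma}\label{lem:lower}
For every bijection $\pi:V(G)\to V(H)$,
\begin{multline*}
d(G,H)\le O(\lambda\log n)\,\norm{[G]-[H]}\\
+4\lambda\sum_u\norm{\sigma_G(u)-\sigma_H(\pi u)}.
\end{multline*}
\end{lemma}
\begin{proof}
We calculate with formal sums of connected graphs and measure differences by $d$, as Lemma~\ref{lem:cancel} permits. For a graph $F$ with a vertex $u$, put $\partial(F,u)=F_u-(F\setminus u)$, where $F_u$ is $F$ with the label of $u$ replaced by $\bot$. This depends only on the component of $u$, and deleting an edge changes it by at most two. In a subgraph of $G$ or $H$, some $\lambda j$ edges separate $u$ from any $j$ other vertices. Hence deleting $j$ other vertices changes $\partial(F,u)$ by at most $4\lambda j$. In particular, $\partial_G(u)=\partial(G[X_u],u)$ is within $4\lambda K$ of $\partial(G,u)$.

Let $j=\norm{\sigma_G(u)-\sigma_H(u')}$. Then $j$ pins make $\br{X_u}^*+\br{X_{u'}}^\circ$ and $\br{X_{u'}}^*+\br{X_u}^\circ$ equal as sums of pieces. The pieces with a marked terminal must correspond. So after deleting at most $j$ vertices from $G[X_u]$ and $H[X_{u'}]$, the components of $u$ and $u'$ are isomorphic as rooted graphs, apart from the label of the root. Thus $\partial_G(u)$ is within $4\lambda j$ of $\partial_H(u')$. The last term of the claim therefore bounds the distance between $\sum_u\partial_G(u)$ and $\sum_u\partial_H(u)$.

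It remains to compare $G-\sum_u\partial_G(u)$ with $H-\sum_u\partial_H(u)$. Take optimal pins for $[G]$ and $[H]$. Let $T$ be the exceptional set of Lemma~\ref{lem:terr}, and let $T'$ be the complement in $H$ of $\psi(V(G)\setminus T)$. Then $G\setminus T\cong H\setminus T'$, and the terms for vertices outside $T$ and $T'$ cancel. So it suffices to show that $\sum_{u\in T}\partial_G(u)$ is within $O(\lambda|T|)$ of $G-(G\setminus T)$, and likewise for $H$.

By repeated minimum cuts, delete at most $\lambda|T|$ edges to obtain a graph $G'$ in which the vertices of $T$ lie in different components. If $c_u$ of these edges touch the component of $u$, then $\partial(G,u)$ is within $2c_u$ of $\partial(G',u)$, and $\sum c_u\le2\lambda|T|$. Up to $|T|$ labels, $\sum_{u\in T}\partial(G',u)$ equals $G'-(G'\setminus T)$. This is within $2\lambda|T|$ of $G-(G\setminus T)$.
\end{proof}

\subsection{Embedding the assignment costs}
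Define the pseudometric
\begin{multline*}
\Delta(G,H)=\norm{\Phi[G]-\Phi[H]}_1\\
+\min_\pi\sum_u\norm{\Phi\sigma_G(u)-\Phi\sigma_H(\pi u)}_1 .
\end{multline*}
An optimal edit path can perform its edge deletions first, so that the treewidth never exceeds $w$. Theorem~\ref{thm:pin} and Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{equation}\label{eq:Delta}
\Delta(G,H)/D\le d(G,H)\le\lambda D\,\Delta(G,H).
\end{equation}

We replace the costs in the assignment by a random tree metric, following the standard treatment of the earth mover's distance~\cite{Cha,AIK}. The vectors $\Phi\sigma$ are integral and have norm $\Ot(n)$. For $j=0,\dots,O(\log n)$, select each pair of a coordinate and a half-integer threshold independently with probability $2^{-j}$. Give two distinct vectors the distance $2^j$, where $j$ is the largest level at which a selected threshold separates them. This is an ultrametric and hence a tree metric.

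For vectors at $\ell_1$ distance $z$, its expectation is $O(z\log n)$, and it is $\Omega(z/\log n)$ with probability at least $1-n^{-3}$. A union bound over the $n^2$ pairs of vertices shows that the expected optimal assignment cost is within a factor $O(\log n)$ of the second term of $\Delta$ in both directions. By~\cite{KGBW}, the cost for each tree is an $\ell_1$ distance, and so is its expectation. Appending $\Phi[G]$ and rescaling gives the map $\phi$ of Theorem~\ref{thm:main}.

\subsection{Computing an edit path}
Connected sets with at most $K$ neighbours can be listed by trying all neighbourhoods. Canonical forms for bounded treewidth take polynomial time~\cite{LPPS}. This yields the territories, windows, survivors and blocks. Two choices need comment.

First, we must recognise periodic types. The graph $\Gamma$ built in Lemma~\ref{lem:per} is determined by $\br X$, the division of $N(X)$ into fixed, rear and front vertices, and the images of the rear vertices. Indeed, after removing these images from $X$, the components adjacent to a front vertex make up $X\cap X'$, and this determines $A_0$. We admit only these polynomially many candidates in the definition of a periodic type, which affects none of the proofs. Each candidate can be tested on $O(n)$ consecutive layers.

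Second, the division of a core is obtained from the proof of Lemma~\ref{lem:rigid}, which needs only cuts of size at most $K$ and isomorphism tests. We compute it when a pair of types is first met and store it for later use.

Thus $\Phi$ and the assignment in $\Delta$ are computable in polynomial time. The proof of the right-hand inequality in~\eqref{eq:Delta} uses only minimum cuts, compositions of vertex maps and the trajectories of Lemma~\ref{lem:cancel}, all on graphs of polynomial size. It therefore produces an edit path of cost at most $\lambda D\,\Delta(G,H)$. This completes the proof of Theorem~\ref{thm:main}.

For a dataset of $M$ graphs, Hoeffding's inequality shows that $n^{O(1)}\log M$ sampled trees approximate all expectations within a constant factor with high probability. So the vectors can be computed in randomised polynomial time and passed to any index for $\ell_1$.

\section{A dichotomy for minor-closed classes}\label{sec:dich}
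We bound $\lambda$ when some $K_{2,t}$ is excluded, and construct hard instances when none is.

\subsection{Classes excluding $K_{2,t}$}
Since $K_{2,t}$ is planar, the graphs without this minor have bounded treewidth $w$~\cite{RS}. The first part of Theorem~\ref{thm:dich} thus follows from Theorem~\ref{thm:main} and the next lemma.

\begin{lemma}
A $K_{2,t}$-minor-free graph of treewidth $w$ on $n$ vertices has $\lambda=O(wt\log n)$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be joined by $\lambda$ edge-disjoint paths. Let $c(m)$ be the least cost of an integral flow of value $m$ from $u$ to $v$, with unit capacities and costs. For $1\le m<\lambda$, take an optimal flow, and let the \emph{level} of a vertex be its distance from $u$ in the residual graph. Then $v$ has level $z=c(m+1)-c(m)$, and the level increases by at least one along every arc that carries flow.

Within the support of the flow, consider a level strictly between $0$ and $z$. The vertices below it form a connected set, as do those above it, and every vertex on the level is adjacent to both sets. So the level has fewer than $t$ vertices. The support thus has at most $2tz$ vertices and $c(m)\le2wtz$ edges. This means $c(m+1)\ge(1+\frac1{2wt})\,c(m)$, whereas $c(1)\ge1$ and $c(\lambda)\le wn$.
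\end{proof}

\subsection{Classes containing every $K_{2,t}$}
We apply the Fourier argument of Khot and Naor~\cite{KN} to the concatenated Steane code~\cite{Ste}. Let $C\subseteq\mathbb F_2^7$ consist of the eight even words of the Hamming code. Then $C^\perp=C\cup(C+\mathbf 1)$ is the Hamming code, and its odd words have weight at least three.

For $x\in\mathbb F_2^{7^j}$ we define an unlabelled rooted graph $T_j(x)$. The graph $T_0(x)$ consists of a root and one more vertex, which are adjacent exactly if $x=1$. For $x=(x_1,\dots,x_7)$, the root of $T_j(x)$ has one child for each $c\in C$, attached by a link of \emph{role} $0$. For $i=1,\dots,7$, this child is attached by a link of role $i$ to the root of a copy of $T_{j-1}(x_i+c_i\mathbf 1)$. These links have \emph{height} $j$. A link of height $j$ and role $i$ consists of $(i+2)24^j$ paths of length two.

Let $G(x)$ be $T_h(x)$ with $100\cdot24^h$ leaves added at the root. It has $O(56^h)$ vertices and belongs to every addable minor-closed class that contains all $K_{2,t}$.

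\begin{lemma}\label{lem:far}
$d(G(x),G(x+\mathbf 1))\ge24^h/2$ for all $x$.
\end{lemma}
\begin{proof}
Fix a bijection. The \emph{error} of a vertex is the number of incident edges that are deleted or inserted. Suppose that the root of a copy of $T_j(y)$ is mapped to the root of a copy of $T_j(y+\mathbf 1)$, and that the links above them, if any, have the same role. We claim that the errors in the first copy sum to at least $24^j$.

For $j=0$ the two roots have different degrees. Let $j\ge1$ and assume a smaller sum. Then the number of common neighbours of any two vertices in the copy changes by less than $24^j$. Vertices not joined by a link have at most two common neighbours. So the links of height $j$ are mapped to links of the same height and role. If the child $c$ is mapped to the child $c'$, the root of $T_{j-1}(y_i+c_i\mathbf 1)$ below it is mapped to that of $T_{j-1}(y_i+(1+c_i')\mathbf 1)$. The word $\mathbf 1+c+c'$ has weight at least three. The induction hypothesis thus applies to $8\cdot3$ disjoint copies, a contradiction.

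The root of $G(x)$ is mapped to the root of $G(x+\mathbf 1)$ or, by its degree, has error at least $24^h$. In both cases the errors sum to at least $24^h$, and each edit is counted twice.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:dich}]
Put $C_0=\{0\}$ and
\[
C_j=\{(y_i+c_i\mathbf 1)_{i=1}^7: y_i\in C_{j-1},\ c\in C\}.
\]
By induction, adding an element of $C_j$ to $x$ does not change $T_j(x)$ up to isomorphism. Every odd word $\chi\in C_j^\perp$ has weight at least $3^j$. Indeed, its seven parts lie in $C_{j-1}^\perp$, and their parities form an odd word of $C^\perp$.

Suppose that $d$ embeds in $\ell_1$ with distortion $\alpha$. Since $\ell_1$ distances are squared Hilbert distances, there is a Hilbert-valued map $F$ such that $\norm{F(x)-F(y)}_2^2$ lies between $d(G(x),G(y))/\alpha$ and $d(G(x),G(y))$. It is invariant under $C_h$, so its Fourier transform is supported on $C_h^\perp$. For uniform $x$,
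\begin{align*}
\mathbb E\norm{F(x)-F(x+\mathbf 1)}_2^2
&=4\sum_{\chi\text{ odd}}\norm{\widehat F(\chi)}_2^2\\
&\le4\cdot3^{-h}\sum_\chi|\chi|\,\norm{\widehat F(\chi)}_2^2\\
&=3^{-h}\sum_i\mathbb E\norm{F(x)-F(x+e_i)}_2^2 .
\end{align*}
Changing one of the $7^h$ bits changes $8^h$ edges. With Lemma~\ref{lem:far} we obtain $24^h/(2\alpha)\le(56/3)^h$, that is, $\alpha\ge(9/7)^h/2$. Take $h=\log_{56}n-O(1)$ and note that $\log_{56}(9/7)>0.06$.
\end{proof}

\section{Conclusion}
Assignments under tree metrics, together with counts of pieces, capture the edit distance of $K_{2,t}$-minor-free graphs up to a subpolynomial factor. For every other addable minor-closed class, no choice of trees can do so. Our algorithm is polynomial but far from linear, and its constants grow quickly with the treewidth. We leave open whether polylogarithmic distortion and near-linear time are possible, and where the boundary lies for minor-closed classes that are not addable.

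\end{document}
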